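\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof That GD Overfits \\ (On Every Sample)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the lower bound of Amir, Koren and Livni for full-batch gradient descent (GD) in stochastic convex optimization: $T$ steps of size $\eta$ can leave an excess risk of $\Omega(\min\{\eta\sqrt T+1/(\eta T),1\})$. Our loss is a smoothed distance to a fixed target, measured on a random set of coordinates, plus a maximum of coordinates. It needs no additional term to record the sample in the iterate. The analysis consists of one induction and one use of Jensen's inequality. It covers the full range of parameters and any subgradient oracle, and it yields the bound for every training sample.
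\end{abstract}

\section{Introduction}

In stochastic convex optimization, a learner sees $n$ random convex Lipschitz functions and tries to minimize their expectation. Stochastic gradient descent (SGD) does so to accuracy $\eps$ in $O(1/\eps^2)$ steps, in any dimension. \citet{akl} proved that gradient descent (GD) on the empirical risk can require $\Omega(1/\eps^4)$ steps, matching an upper bound of \citet{bfgt}.

This lower bound has since been extended in two directions. \citet{ackl} proved the $\Omega(1/\eps^4)$ bound for all full-batch methods. \citet{ssk} made the dimension of the hard instance polynomial, and \citet{livni} reduced it to $O(n+T^{1/3})$. (The topic is also treated in the lecture notes \citep{notes}; our comparisons are with the four papers just cited.) In each of these papers the loss has a term that penalizes overfitting, a nonsmooth term that moves GD, and a further term that writes the sample into the iterate. Much of the work goes into making these parts cooperate.

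\paragraph{Our contributions.}
We prove the main theorem of \citet[Theorem~3.1]{akl} using only the first two parts. The proof is self-contained and takes about two pages, including the construction. Its conclusion is slightly stronger than the original one. The bound holds for every sample rather than in expectation, and the required dimension is $T2^{n+1}$ rather than $T2^{n+5}+20\eta^2T^2$.

\paragraph{Our techniques.}
We keep the plan of \citet{akl}, which is to lead GD into coordinates that the sample never tests. We also keep their two building blocks. One is the masked distance of \citet{ssss}. The other is the Nemirovski function \citep{ny}, with which \citet{bfgt} showed that GD is unstable.

The difference lies in how GD finds the untested coordinates. In \citep{akl,ackl} a small linear perturbation marks them, and the penalty is given a flat region so that it does not erase the marks. One then has to tune these devices against each other and bound the errors that they cause. In \citep{ssk} there are separate terms for encoding and decoding the sample. In \citep{livni} the sample is hashed into an extra coordinate, and the loss is built by convex interpolation.

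Our observation is that \emph{the penalty can do the marking itself}. We move its center slightly off the origin, and we smooth it so that a gradient step never overshoots. GD then makes a little progress on every tested coordinate and none on the others. The Nemirovski function acts on the coordinate that lags furthest behind, so it picks an untested one. The perturbation and the flat region are no longer needed, and neither are the error estimates that come with them.

We also use parities as masks, so that counting dimensions replaces a concentration argument. Codes have been used before to produce bad empirical minimizers \citep{feldman,bl}. Several smaller steps are taken from \citep{akl}: breaking ties by distinct offsets, scaling down the maximum to avoid projections (done there for regularized GD), the Jensen step, and the example for large $\eta$. That the optimization error can be exhibited in one dimension is also known; see \citep{livni}.

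\section{Problem Setup and Background}\label{sec:setup}

Let $\W$ be the Euclidean unit ball of $\R^d$. An \emph{instance} is a distribution $D$ on a set $\Z$, together with a loss $f:\R^d\times\Z\to\R$ that is convex and Lipschitz in its first argument. The true risk, and the empirical risk of a sample $S=(z_1,\dots,z_n)$, are
\[
 F(w)=\E_{z\sim D}[f(w;z)],\qquad F_S(w)=\frac1n\sum_{j=1}^n f(w;z_j).
\]
The \emph{excess risk} of $w$ is $F(w)-\min_{\W}F$. We write $w(i)$ for the $i$th coordinate of $w$, $e_i$ for the $i$th basis vector, and $\odot$ for the coordinatewise product.

\paragraph{Gradient Descent.}
As in \citep{akl}, GD with step size $\eta$ and $T$ steps is defined by
\begin{equation}\label{eq:gd}
 w_0=0,\qquad w_{t+1}=\Pi_\W\bigl(w_t-\eta\nabla F_S(w_t)\bigr),\qquad w_S=\frac1T\sum_{t=1}^T w_t,
\end{equation}
where $\Pi_\W$ is the Euclidean projection. Adding coordinates that the loss ignores changes neither the trajectory nor the excess risk. An instance in one dimension therefore gives an instance in all larger dimensions.

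\section{Main Result}

The following theorem is proved in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:main}
Let $\eta>0$, let $T,n\ge1$ be integers, and let $d\ge T2^{n+1}$. There is an instance with a $2$-Lipschitz convex loss such that, for every sample $S\in\Z^n$, the output of \eqref{eq:gd} satisfies
\[
 F(w_S)-\min_{w\in\W}F(w)\ \ge\ \frac1{800}\min\Bigl\{\eta\sqrt T+\frac1{\eta T},\,1\Bigr\}.
\]
The loss is differentiable at each point where GD asks for a gradient, so the choice of subgradient oracle is immaterial.
\end{theorem}

Averaging over $S\sim D^n$ gives Theorem~3.1 of \citep{akl}. Since $\eta\sqrt T+1/(\eta T)\ge 2T^{-1/4}$, a guarantee of excess risk $\eps<1/800$ requires $T=\Omega(1/\eps^4)$, whatever the step size. We have not optimized the constant.

\section{Construction and Proof Overview}

The term $1/(\eta T)$ is an optimization error, and a one-dimensional example accounts for it. This section concerns the term $\eta\sqrt T$. We fix a target $x$ whose entries are small, positive and almost equal, and we follow the residual $u=x-w$, which starts at $x$.

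\paragraph{Tested coordinates shrink:}
An example is a mask $\alpha\in\{0,1\}^d$, and it charges $\sqrt{\eta^2+\|\alpha\odot u\|^2}$. A gradient step on the average of these charges multiplies each $u(i)$ by a factor in $[0,1]$. This factor equals $1$ exactly when no mask in the sample tests $i$. The entries of $x$ are so close together that a single step puts every tested residual below every entry of $x$.

\paragraph{The largest residual overshoots:}
A gradient step on $\frac h\eta\max_i u(i)$ subtracts $h$ from the largest residual. We take $h$ much larger than the entries of $x$, so this residual lands near $-h$ and is not chosen again.

\paragraph{Combining the two:}
The maximum thus visits the untested coordinates one at a time. It leaves an error of about $h$ in each, and the sample never corrects these errors. After $T$ steps the residual has norm about $h\sqrt T$, and a fresh mask detects a constant fraction of it.

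\subsection{The Construction}\label{sec:construction}

Assume $T\ge2$. Let $d=2^k$ be the power of two with $T2^n<d\le T2^{n+1}$; in particular $d\ge8$. Number the coordinates $0,\dots,d-1$, and identify each number with its binary expansion in $\mathbb F_2^k$. Let $D$ be uniform on $\Z=\mathbb F_2^k$. The mask $\alpha_z\in\{0,1\}^d$ of an example $z$ is its Hadamard codeword,
\[
 \alpha_z(i)=\langle z,i\rangle \bmod 2 .
\]
Thus $\E_z[\alpha_z(i)]=1/2$ for every $i\ne0$. For any sample $S$, the set of untested coordinates
\[
 \cI=\{i:\ \alpha_{z_1}(i)=\dots=\alpha_{z_n}(i)=0\}
\]
is the solution space of $n$ homogeneous linear equations over $\mathbb F_2$. It therefore contains $0$ and has at least $2^{k-n}>T$ elements. We list them as $0=i_1<i_2<\cdots$.

Define the jump size $h$, the target $x$ and the loss by
\begin{gather}
 h=\min\Bigl\{\eta,\frac1{\sqrt{T+1}}\Bigr\},\qquad x(i)=\frac hd\Bigl(1-\frac i{2nd}\Bigr),\notag\\
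 f(w;z)=\sqrt{\eta^2+\|\alpha_z\odot(x-w)\|^2}\;+\;\frac h\eta\max\Bigl\{0,\ \max_i\bigl(x(i)-w(i)\bigr)\Bigr\}.\label{eq:loss}
\end{gather}
The first term is the Euclidean norm of the vector $(\eta,\alpha_z\odot(x-w))$, which is affine in $w$. The second is a maximum of affine functions. Both terms are convex and $1$-Lipschitz. With $\theta=\frac hd(1-\frac1{2n})$, the target satisfies
\begin{equation}\label{eq:x}
 \frac hd=x(0)>x(1)>\dots>x(d-1)>\theta>0,\qquad \|x\|\le\frac h{\sqrt d}<h\le\eta .
\end{equation}

The next lemma describes the trajectory. Its proof is in Appendix~\ref{app:dyn}.

\begin{lemma}\label{lem:dyn}
Run GD on the loss \eqref{eq:loss} with any sample $S$. For every $1\le t\le T$, each $f(\cdot\,;z)$ is differentiable at $w_{t-1}$, and
\begin{enumerate}
 \item[(a)] $w_t(i_s)=h$ for $s\le t$, and $w_t(i_s)=0$ for $s>t$;
 \item[(b)] $0\le x(i)-w_t(i)\le\theta$ for every $i\notin\cI$.
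\end{enumerate}
\end{lemma}

\section{Discussion}

\paragraph{Training error versus test error.}
Every loss in \eqref{eq:loss} attains its minimum value $\eta$ at the same point $x$. By Lemma~\ref{lem:dyn}, on each training example the first term at $w_S$ is at most $\sqrt{\eta^2+h^2/d}$, and the second is at most $h/d$. Hence $F_S(w_S)\le\eta+2h/d$. GD fits the sample almost perfectly, and its error lies in the untested coordinates.

\paragraph{The role of smoothness.}
The part of \eqref{eq:loss} that depends on the data is $(1/\eta)$-smooth. On such losses alone, gradient methods with step size $\eta$ obey the stability bounds of \citet{hrs}, which have no $\eta\sqrt T$ term. Adding one fixed nonsmooth function, with the same minimizer, is enough to make that term appear.

\paragraph{Dimension and regularization.}
Our dimension is exponential in $n$, as in \citep{akl}, so we do not recover the bounds of \citep{ssk,livni}. Nor do we treat the separate theorems of \citep{akl} on regularized GD and on overtraining. It would be interesting to know whether the term that records the sample can also be removed in polynomial dimension.

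\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We combine two bounds. The first is the overfitting bound, which we prove below.

\begin{theorem}\label{thm:overfit}
If $T\ge2$ and $\eta\le2$, then on the instance of Section~\ref{sec:construction} the excess risk of $w_S$ is at least $\frac1{400}\min\{\eta\sqrt T,1\}$ for every sample $S$.
\end{theorem}

The second concerns optimization only, and is proved in Appendix~\ref{app:opt}.

\begin{lemma}\label{lem:opt}
For all $\eta$ and $T$ there is a deterministic $1$-Lipschitz convex loss on $\R$, differentiable at all the iterates, on which the excess risk of $w_S$ is at least $\frac19\min\{\frac1{\eta T},1\}$. If $\eta>2$, this bound can be replaced by $\frac13$.
\end{lemma}

If $\eta>2$, or if $\eta\le2$ and $T=1$, then Lemma~\ref{lem:opt} gives excess risk at least $1/18$, which suffices. Otherwise both bounds apply, and we choose the instance with the larger one. Theorem~\ref{thm:main} follows, because for all $a,b\ge0$,
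\[
 \max\bigl\{\min\{a,1\},\min\{b,1\}\bigr\}\ge\tfrac12\min\{a+b,1\}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:overfit}]
Since $f\ge\eta$, $f(x;z)=\eta$ and $x\in\W$, we have $\min_\W F=\eta$.

Lemma~\ref{lem:dyn}(a) gives $w_S(i_s)=h(T-s+1)/T$ for $s\le T$. Over the $T-1$ nonzero indices $i_2,\dots,i_T$, these values have mean $h/2$, while the entries of $x$ are at most $h/d\le h/8$. By the Cauchy--Schwarz inequality,
\[
 \sum_{i\ne0}\bigl(w_S(i)-x(i)\bigr)^2\ \ge\ (T-1)\Bigl(\frac{3h}8\Bigr)^2\ \ge\ \frac{3m^2}{64},
 \qquad\text{where } m=h\sqrt{T+1}.
\]
The last step uses $T-1\ge(T+1)/3$. Now drop the second term of \eqref{eq:loss}, which is nonnegative. The first term is a convex function of the mask, and $\E_z[\alpha_z(i)]=1/2$ for $i\neq0$. Jensen's inequality therefore gives
\[
 F(w_S)\ \ge\ \sqrt{\eta^2+\bigl\|\E\nolimits_z[\alpha_z]\odot(x-w_S)\bigr\|^2}\ \ge\ \sqrt{\eta^2+\frac{3m^2}{256}} .
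\]
Finally, $m=\min\{\eta\sqrt{T+1},1\}$ and $\eta\le2$ imply $\eta\le2m$, so
\[
 \Bigl(\eta+\frac m{400}\Bigr)^2\le\eta^2+\frac{m^2}{100}+\frac{m^2}{400^2}\le\eta^2+\frac{3m^2}{256}.
\]
Hence $F(w_S)-\eta\ge m/400\ge\frac1{400}\min\{\eta\sqrt T,1\}$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:opt}}\label{app:opt}

Take $f(w)=c\,|w-\frac23|$, whose minimum on $\W=[-1,1]$ is $0$.

If $\eta\le2$, let $c=\min\{\frac1{3\eta T},1\}$. Then $w_t=c\eta t\le\frac13$ for all $t\le T$, so $f(w_S)\ge\frac c3\ge\frac19\min\{\frac1{\eta T},1\}$.

If $\eta>2$, let $c=1$. The iterates $w_1,w_2,\dots$ are $1,-1,1,-1,\dots$, so $w_S=0$ for even $T$ and $w_S=1/T$ for odd $T$. In both cases $f(w_S)\ge\frac13$. \qed

\section{Proof of Lemma~\ref{lem:dyn}}\label{app:dyn}

Write $u_t=x-w_t$. Fix $0\le t<T$, and if $t\ge1$ assume that (a) and (b) hold at time $t$. We prove the lemma at time $t+1$.

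First, $u_t(i_{t+1})$ is positive and is the unique largest entry of $u_t$. For $t=0$ this is \eqref{eq:x}, since $u_0=x$ and $i_1=0$. For $t\ge1$, the entries at $i_1,\dots,i_t$ equal $x(i_s)-h<0$, and the entries outside $\cI$ are at most $\theta$. The remaining entries are $x(i_{t+1})>x(i_{t+2})>\dots>\theta$.

It follows that each $f(\cdot\,;z)$ is differentiable at $w_t$, and that its second term has gradient $-\frac h\eta e_{i_{t+1}}$ there. Let $w'=w_t-\eta\nabla F_S(w_t)$ and $u'=x-w'$. Differentiating the first term, we get
\[
 u'(i)=\bigl(1-\lambda_t(i)\bigr)u_t(i)-h\,\mathbf 1\{i=i_{t+1}\},
 \qquad
 \lambda_t(i)=\frac1n\sum_{j=1}^n\frac{\eta\,\alpha_{z_j}(i)}{\sqrt{\eta^2+\|\alpha_{z_j}\odot u_t\|^2}}\in[0,1].
\]
For $i\in\cI$ we have $\lambda_t(i)=0$, so $w'$ satisfies (a) at time $t+1$. Now let $i\notin\cI$. If $t\ge1$, then $0\le u'(i)\le u_t(i)\le\theta$. If $t=0$, then $\|u_0\|\le\eta$ and $\alpha_{z_j}(i)=1$ for some $j$. Hence $\lambda_0(i)\ge\frac1{2n}$, and $0\le u'(i)\le(1-\frac1{2n})\frac hd=\theta$. So $w'$ also satisfies (b).

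By (b) and \eqref{eq:x}, we have $0\le w'(i)\le x(i)$ for $i\notin\cI$. Together with (a), this gives
\[
 \|w'\|^2\le(t+1)h^2+\|x\|^2<(T+1)h^2\le1 .
\]
The projection therefore does nothing, and $w_{t+1}=w'$. \qed

\end{document}
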